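# Equal-Weight Cubature of Optimal Size in Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be a convex body and $d\ge2$. We show that for every $m\ge C(d)n^{d-1}$ there are $m$ points of $K$ over which each polynomial of degree at most $d$ has exactly the same average as over $K$. The same holds for log-concave measures, and the order $n^{d-1}$ cannot be lowered in general. In particular, $Cn$ points of $K$ reproduce its inertia tensor with no error. The proof couples a bounded number of random samples so that their errors cancel. It uses the recent solution of the Kannan–Lovász–Simonovits conjecture.

This paper is devoted to the following result.

**Theorem.** *Let $d\ge2$, and let $\nu$ be a probability measure on $\mathbb R^n$ with a log-concave density. For every integer $m\ge C(d)n^{d-1}$ there are points $x_1,\dots,x_m$ in the support of $\nu$ such that*
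$$\frac1m\sum_{i=1}^m p(x_i)=\int p\,d\nu\qquad\text{for all polynomials }p\text{ of degree at most }d.\tag{1}$$

Some convex bodies need $c(d)n^{d-1}$ points even if arbitrary weights are allowed (Remark 1). For $d=2$ and an isotropic body $K$ of volume 1 with isotropic constant $L$, we obtain $Cn$ points of $K$ with
$$\frac1m\sum_{i=1}^m\langle x_i,y\rangle^2=L^2|y|^2\qquad\text{for all }y.\tag{2}$$

Bourgain [B2] proved, for symmetric $K$, that $C(\delta)n(\log n)^3$ independent points satisfy (2) up to a factor $1\pm\delta$. The logarithm was removed in [ALPT]. For exact formulas the classical general bound is Tchakaloff's [T]: $\binom{n+d}d$ points, with unequal weights. Equal weights are possible by [SZ], which gives no bound. Smaller formulas have been constructed for special measures: $O(n^{\lfloor d/2\rfloor})$ points for the cube, $O(n^{d-1})$ weighted points for the simplex [Ku], and $O(n^{d-1})$ points for the Gaussian measure [D].

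We reveal each random point gradually by Eldan's stochastic localization [E], so that the error in (1) becomes a martingale. The points form a bounded number of batches. They are independent within a batch, and the batches are correlated so that their martingales cancel. (Correlated noise that preserves linear constraints is familiar from discrepancy theory; see [Ba].) Cancellation requires the brackets of the batches to be comparable, which is a statement of Bourgain's type (Lemma 6). The main obstacle comes from polynomials that are nearly constant on $K$, such as $|x|^2$ on a ball. These are treated in Lemmas 2–5.

Constants $c,C$ depend only on $d$. Taking a product with a cube and projecting back, we may assume that $n$ is large. Put
$$\ell=\log n,\qquad R=n^{d-1},\qquad U=\ell^2,\qquad q=2\lceil\ell^3\rceil .$$
For a random matrix, $\|\cdot\|_q$ is the $L^q$ norm of its operator norm. A random vector is *negligible* if its length is at most $e^{-c\ell^2}$ with probability at least $1-e^{-c\ell^2}$.

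Let $f$ be the density of $\nu$, and let $K$ be the closure of $\{f\ge e^{-4n}\sup f\}$. Log-concavity gives $\int\sqrt f\le2^n/\sqrt{\sup f}$, so $\nu(K)\ge1-e^{-n}$. Let $\mu$ be $\nu$ conditioned on $K$. After an affine map, $\mu$ has mean 0 and covariance $I$, and then $K\supset cB_2^n$. Throughout, $X$ has law $\mu$, and $g$ is an independent standard Gaussian vector.

Let $\mathcal P$ be the space of polynomials of degree at most $d$ with $\mathbb Ep(X)=0$, equipped with the norm $\|p\|$ of $L^2(\mu)$. Let $\phi:\mathbb R^n\to\mathbb R^D$ list an orthonormal basis of $\mathcal P$. We identify a symmetric $D\times D$ matrix $Y$ with a quadratic form $Y(p)$ on $\mathcal P$.

We use the following known results.

**(A)** $\operatorname{Var}F(X)\le C\,\mathbb E|\nabla F(X)|^2$. This is the KLS conjecture, proved in the recent preprints [BKL], [BaK]. A Poincaré inequality implies $\|F-\mathbb EF\|_r\le Cr\|\nabla F\|_r$ for $r\ge2$, and Poincaré constants are subadditive under convolution.

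**(B)** Under a log-concave measure, a polynomial of degree $j$ satisfies $\|p\|_r\le(Cjr)^j\|p\|_1$ [B1], [CW].

**(C)** The gauge of $K$ satisfies $\mathbb E\|g\|_K\le\ell^C\,\mathbb E\|X\|_K\le\ell^C$ [BK].

**(D)** For $s\le n^d$ i.i.d. positive semidefinite matrices of size at most $n^C$, the matrix Rosenthal inequality [CGT, Theorem A.1] gives
$$\Big\|\sum_{i\le s}Y_i\Big\|_q\le2s\|\mathbb EY\|+Cq\|Y\|_q .$$

**(E)** Let $v_1,\dots,v_s$ be i.i.d. vectors with $\|\langle v,y\rangle\|_r\le(Cr)^d|y|$ for all $y$ and all $r\ge1$. Then $\|\sum v_i\otimes v_i\|\le C(s+\max|v_i|^2)$ with probability at least $1-Ce^{-s^c}$ [GLPT, Theorem 2.1]. This extends the closing remark of [B2]. Using the bound $s\max|v_i|^2$ on the exceptional event, we get for $\sqrt n\le s\le n^d$
$$\Big\|\sum_{i\le s}v_i\otimes v_i\Big\|_q\le C\big(s+\big\||v|^2\big\|_{2q}\big).$$

We also need some crude estimates. A polynomial $\zeta$ of degree at most $d$ with values in a normed space satisfies
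$$\|\zeta(1)\|\le C\lambda_0^{-d-1}\int_0^{\lambda_0}\|\zeta(\lambda)\|\,d\lambda\qquad(0<\lambda_0\le1).\tag{3}$$
For $x$ interior to $K$ and $\lambda\le1/n$, the law of $(1-\lambda)X+\lambda x$ is at most $C\mu$. Hence (3) gives $|p(x)|\le Cn^d\|p\|$. Thus $cB_2^n\subset K\subset n^CB_2^n$, and expansion into homogeneous parts yields
$$|p|+|\nabla p|+\|\nabla^2p\|\le n^C\|p\|\quad\text{on }K.\tag{4}$$
Finally, (B) for $\nu$ gives $\|p\|_{L^2(\nu)}\le2\|p\|$, and so
$$\Big|\int\phi\,d\nu\Big|\le2e^{-n/2}.\tag{5}$$

The first lemma turns an upper bound into a deviation bound. Extrapolation in the density of selectors is a device of Bourgain and Tzafriri [BT].

**Lemma 1.** *Let $Y_i$ be i.i.d. positive semidefinite $D\times D$ matrices, and let $q\le s\le N$. Then*
$$\Big\|\sum_{i\le N}(Y_i-\mathbb EY)\Big\|_q\le C\sqrt{N/s}\;\Big\|\sum_{i\le s}Y_i\Big\|_q .$$

*Proof.* Let $\Lambda$ be the last norm. Take independent signs $\varepsilon_i$ and independent $\{0,1\}$ variables $\delta_i$ of mean $\rho$. The function
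$$F(\rho)=\mathbb E\operatorname{tr}\Big(\sum_{i\le N}\delta_i\varepsilon_iY_i\Big)^q$$
is a polynomial of degree at most $q/2$, because each index in a surviving term occurs at least twice. For $\rho\le s/N$ we have $\|\sum\delta_i\|_q\le Cs$. Splitting the selected indices into groups of size $s$ gives $0\le F(\rho)\le D(C\Lambda)^q$. By the extremal property of Chebyshev polynomials, $F(1)\le(4N/s)^{q/2}D(C\Lambda)^q$. Since $D^{1/q}\le2$, symmetrization completes the proof. □

We now introduce Appell polynomials, which also appear in the proof of (A) in [BaK]. Define symmetric tensors $\psi_j(x)$ by
$$\frac{e^{\langle z,x\rangle}}{\mathbb Ee^{\langle z,X\rangle}}=\sum_{j\ge0}\frac{\langle\psi_j(x),z^{\otimes j}\rangle}{\sqrt{j!}} .\tag{6}$$
Every polynomial is uniquely $p=\sum\langle T_j,\psi_j\rangle$ with symmetric $T_j$. Put $|p|_*^2=\sum\|T_j\|_{HS}^2$. For $j\ge1$ we have $\mathbb E\psi_j=0$ and $\partial_y\langle T,\psi_j\rangle=\sqrt j\,\langle T(y,\cdot),\psi_{j-1}\rangle$. Therefore
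$$\sum_k|\partial_kp|_*^2=\sum_jj\|T_j\|_{HS}^2,\qquad\|p\|\le C|p|_*\quad(\deg p\le2d),\tag{7}$$
where the inequality follows by iterating (A).

Set $\psi=(\psi_0,\dots,\psi_{d-1})$ and $\chi=\sum_{j\le d-2}|\psi_j|^2$. For $p\in\mathcal P$ and any coefficient vector $v$,
$$\|\nabla^2p\|_{HS}^2\le C\chi|p|_*^2,\qquad|\nabla\langle v,\psi\rangle|^2\le C\chi|v|^2 .\tag{8}$$
By (7), $\mathbb E|\psi|^2\le CR$ and $\mathbb E\chi\le CR/n$. Applying (A) to $|\psi|$, with (8) and (B), gives $\||\psi|^2\|_{2q}\le CR$. By (E), independent copies $X_i$ of $X$ then satisfy
$$\Big\|\sum_{i\le R}\psi(X_i)\otimes\psi(X_i)\Big\|_q\le CR.\tag{9}$$

Let $\Gamma$ be the $*$-selfadjoint operator on polynomials of degree at most $d$ defined by $\langle\Gamma p,p\rangle_*=\|p\|^2$. Let $\mathcal B\subset\mathcal P$ be spanned by its eigenvectors with eigenvalue below $1/2$. For $p\in\mathcal P$ write
$$p=p'+p'',\qquad p''\in\mathcal B,\quad p'\perp\mathcal B .$$
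This splitting is orthogonal for both inner products, and $|p'|_*^2\le2\|p'\|^2$.

**Lemma 2.** *Let $p_1,\dots,p_b\in\mathcal B$ be $*$-orthonormal, and put $G=\sum_i\nabla p_i(X)\otimes\nabla p_i(X)$. Then*
$$b\le CR,\qquad\|\mathbb EG\|\le CR/n,\qquad\mathbb E\|G-\mathbb EG\|_{HS}^2\le CbR/n .$$

*Proof.* Let $\kappa_r$ be the cumulant tensors of $X$. Multiply (6) at $z$ and at $w$ and take expectations. This shows that $\sqrt{j!k!}\,\mathbb E\,\psi_j\otimes\psi_k$ is a sum of tensor products of cumulants. There is one product for each partition of the $j+k$ indices all of whose blocks meet both groups.

The case $j=1$, together with (7), gives $\|\kappa_r(y,\cdot)\|_{HS}\le C$ for $|y|=1$ and $r\le2d$. Hence $\|\kappa_r\|^2_{HS}\le Cn$. The partitions into pairs contribute the identity to $\Gamma$, and every other partition has at most $d-1$ blocks. Thus $\Gamma=I+\Delta$, where
$$\|\Delta\|_{HS}^2\le CR,\qquad\|\partial_y\Delta\|_{HS}^2\le CR/n\quad(|y|=1).$$
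The projection onto $\mathcal B$ is at most $4\Delta^2$. So $b\le CR$ and $\sum_i|\partial_yp_i|_*^2\le CR/n$, which gives the first two claims.

Apply (A) to each entry of $G$. By (8), the Gram matrix of the Hessians $\nabla^2p_i(x)$ has norm at most $C\chi(x)$. Therefore $\sum_k\|\partial_kG\|_{HS}^2\le C\chi\operatorname{tr}G$. By (B) and (7), the mean of the right side is at most $CbR/n$. □

We recall stochastic localization; see [K, Section 3]. Let $\mu_{t,\theta}$ be the probability measure proportional to $e^{\langle\theta,x\rangle-t|x|^2/2}\mu(dx)$. Under this measure, let $a$ and $A$ be the mean and covariance of $x$, let $M$ and $V$ be those of $\phi$, and put $J=\operatorname{Cov}(\phi,x)=\nabla_\theta M$. The solution of
$$d\theta_t=a(t,\theta_t)\,dt+dW_t,\qquad\theta_0=0,$$
has the law of $tX$ plus an independent Brownian motion. In that representation $\mu_{t,\theta_t}$ is the conditional law of $X$. A subscript $t$ denotes evaluation at $(t,\theta_t)$, and $\mathbb E_t$ denotes integration against $\mu_{t,\theta_t}$.

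We have $dM_t=J_t\,dW_t$, so $S_t=\mathbb EV_t$ satisfies $S_0=I$ and $S_t'=-\mathbb EJ_tJ_t^T$. The Poincaré constant of $\mu_{t,\theta}$ is at most $1/t$. Hence
$$tA_t\le I,\qquad t|J_t^Tp|^2\le V_t(p)\le t^{-1}\mathbb E_t|\nabla p|^2 .\tag{10}$$
For $t\ge1$, [K, Lemma 3.1] with (A), and (10) with (4), give
$$(c/t)I\le S_t\le(n^C/t)I.\tag{11}$$

**Lemma 3.** *For each fixed $\alpha>0$ there is $\beta=\beta(\alpha,d)$ such that, for large $n$, at most $R\ell^{-\alpha}$ eigenvalues of $\Gamma$ lie below $\ell^{-\beta}$.*

*Proof.* Let $t\ge1$ and $\Theta=I-tA_t$, so that $0\le\Theta\le I$. We first show that
$$\mathbb E\operatorname{tr}\Theta\le\delta n,\qquad\delta=\ell^Ct^{-1/2}+2/n.\tag{12}$$
Put $\tilde X=X+t^{-1/2}g$. By (C) and Gaussian concentration, $t^{-1/2}g\in\varepsilon K$ with probability at least $1-e^{-\ell^2}$, where $\varepsilon=\ell^Ct^{-1/2}$. On this event the density of $\mu$ at $\tilde X/(1+\varepsilon)$ is at least $e^{-4n\varepsilon}$ times its value at $X$.

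Bound the differential entropy of $\tilde X$ by its cross-entropy with the equal mixture of the laws of $(1+\varepsilon)X$ and $g$. The exceptional event contributes $o(1)$, and we obtain
$$\operatorname{Ent}\tilde X\le\operatorname{Ent}X+5n\varepsilon+1.$$
The Fisher information of $\tilde X$ equals $t\,\mathbb E\operatorname{tr}\Theta$, and Fisher information decreases along the heat flow. De Bruijn's identity therefore gives $\operatorname{Ent}\tilde X-\operatorname{Ent}X\ge\frac12\mathbb E\operatorname{tr}\Theta$. This proves (12).

We now use induction on the degree. In degree 1, $\Gamma=I$. Suppose that in degree $d-1$ the number of eigenvalues below $\lambda=\ell^{-\beta'}$ is $b'\le n^{d-2}\ell^{-\alpha-1}$. Let $\Pi$ be the corresponding spectral projection. In degree $d$, let $p_1,\dots,p_b$ be a $*$-orthonormal basis of the spectral subspace for eigenvalues below $t^{-2}$, where $t\ge2$. Define $G$ as in Lemma 2. By (7),
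$$\mathbb E\operatorname{tr}G\ge\lambda\sum_{i,k}\big(|\partial_kp_i|_*^2-|\Pi\partial_kp_i|_*^2\big)\ge\lambda(b-dnb').\tag{13}$$

Take $p=p_i$ and $w=\mathbb E_t\nabla p$. Two applications of the Poincaré inequality for $\mu_{t,\theta}$ give
$$\mathbb E_t|\nabla p-w|^2\le t^{-1}\mathbb E_t\|\nabla^2p\|_{HS}^2,\qquad V_t(p-\langle w,\cdot\rangle)\le t^{-2}\mathbb E_t\|\nabla^2p\|_{HS}^2 .$$
Also $A_tw=J_t^Tp-J_t^T(p-\langle w,\cdot\rangle)$. By (10) and $\|p\|\le1/t$, it follows that $\mathbb E|tA_t\nabla p(X)|^2\le C/t$. Since $(tA_t)^2\ge I-2\Theta$, Lemma 2 and (12) yield
$$\mathbb E\operatorname{tr}G\le2\,\mathbb E\operatorname{tr}(\Theta G)+Cb/t\le C\delta R+C\sqrt{\delta Rb}+Cb/t .$$
If $t\ge C/\lambda$, comparison with (13) gives $b\le2dnb'+C\delta R/\lambda^2$. Choose $t$ to be a sufficiently high power of $\ell$. □

The next lemma extends (B) to conditional variances.

**Lemma 4.** *For $p\in\mathcal P$, $t>0$ and $r\ge1$, we have $\|V_t(p)\|_r\le Cr^{2d+2}S_t(p)$.*

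*Proof.* Let $\sigma(\theta)$ be the standard deviation of $p$ under $\mu_{t,\theta}$. It suffices to prove $\|\sigma(\theta_t)\|_r\le Cr^{d+1}\|\sigma(\theta_t)\|_1$ for all $r>1$.

By the four-function localization lemma [KLS], we may restrict $\theta$ to a segment $\theta(s)$. The segment carries a probability density $w(s)$ proportional to the density of $\theta_t$ times a power of an affine function. If $f_s$ is the density of $\mu_{t,\theta(s)}$, then $w(s)f_s(x)$ is jointly log-concave. Normalize $s$ to have mean 0 and variance 1. Then $w\le1$, and $w\ge c$ on $[-c,c]$.

Fix $s_1$ with $w(s_1)>0$; by symmetry let $s_1\ge0$. Put
$$s_0=-c,\qquad s_\lambda=(1-\lambda)s_0+\lambda s_1,\qquad\Xi=2+|s_1|+\log(1/w(s_1)).$$
Couple $X_0\sim f_{s_0}$ and $X_1\sim f_{s_1}$ by the Brenier map, and set $X_\lambda=(1-\lambda)X_0+\lambda X_1$. By the Jacobian equation and the log-concavity of the determinant [M], the density of $X_\lambda$, evaluated at $X_\lambda$, is at most
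$$f_{s_0}(X_0)^{1-\lambda}f_{s_1}(X_1)^\lambda\le\frac{w(s_\lambda)}{w(s_0)^{1-\lambda}w(s_1)^\lambda}\,f_{s_\lambda}(X_\lambda).$$
For $\lambda\le\lambda_0=c/\Xi$, the fraction is at most $C$. For these $\lambda$, the point $s_\lambda$ runs through a subinterval of $[-c,c]$ of length at least $c^2/\Xi$.

Let $X'_\lambda$ be an independent copy of the interpolation, and put $\zeta(\lambda)=p(X_\lambda)-p(X_\lambda')$. Then $\|\zeta(\lambda)\|_2\le C\sigma(s_\lambda)$ for $\lambda\le\lambda_0$, while $\|\zeta(1)\|_2=\sqrt2\,\sigma(s_1)$. By (3),
$$\sigma(s_1)\le C\,\Xi^{d+1}\int\sigma w.$$
Finally, $\|\Xi\|_{L^r(w)}\le Cr$, because $w$ has exponential tails and $\int\sqrt w\le C$. □

**Lemma 5.** *For $t\ge1$,*
$$\Big\|\sup_{p\in\mathcal B}\frac{V_t(p)}{S_t(p)}\Big\|_q\le R\ell^{-20},\tag{14}$$
$$t^2\,\mathbb E|J_t^Tp|^2\ge c\|p'\|^2\qquad(p\in\mathcal P).\tag{15}$$

*Proof.* Apply Lemma 3 with $\alpha=6d+27$. Let $\mathcal B_1$ be spanned by the eigenvectors with eigenvalues in $[\ell^{-\beta},1/2)$, and let $\mathcal B_2$ be its $S_t$-orthogonal complement in $\mathcal B$. The supremum in (14) is at most the sum of the suprema over $\mathcal B_1$ and $\mathcal B_2$.

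Form $G$ from a $*$-orthonormal basis of $\mathcal B_1$. By (10) and (11), the first supremum is at most $C\ell^\beta\,\mathbb E_t\|G\|$. Lemma 2 and (B) give $\|G\|_q\le\ell^CR/\sqrt n$. The second supremum is at most $\sum V_t(p_i)$, summed over an $S_t$-orthonormal basis of $\mathcal B_2$. By Lemma 4 its $L^q$ norm is at most $Cq^{2d+2}R\ell^{-\alpha}$. This proves (14).

For (15), let $\tilde X=\theta_t/t$, which has a bounded Poincaré constant. Let $\tilde p$ have the same coefficients $T_j$ as $p'$, but in the Appell system of $\tilde X$. By (6), $\mathbb E[\tilde p(\tilde X)\mid X]=p'(X)$. The proof of (7) gives $\|\tilde p(\tilde X)\|_2\le C|p'|_*\le C\|p'\|$. Hence
$$\|p'\|^2=\mathbb E\,p(X)\tilde p(\tilde X)\le C\|p'\|\,\|\mathbb E_tp\|_2 .$$
The Poincaré inequality for $\theta_t$ bounds $\|\mathbb E_tp\|_2^2$ by $Ct^2\,\mathbb E|J_t^Tp|^2$. □

From now on we use logarithmic time. For $t=e^u$, $u\ge0$, put
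$$Z_u=tJ_tJ_t^T,\qquad\bar S_u=S_t,\qquad Q_u=\mathbb EZ_u=-\frac{d\bar S_u}{du}.$$

**Lemma 6.** *Let $u\ge0$, and let $h\ge0$ be a random variable independent of the localization. Put $Y=Z_{u+h}$ and $\bar H=\mathbb EY+Q_u+\bar S_u/U$. Then $N\ge R$ independent copies of $Y$ satisfy*
$$\Big\|\bar H^{-1/2}\sum_{i\le N}(Y_i-\mathbb EY)\bar H^{-1/2}\Big\|_q\le C\sqrt{NR}.$$

*Proof.* By Lemma 1, it suffices to find $\Lambda$ with $\|\Lambda\|_q\le CR$ such that $\sum_{i\le R}Y_i(p)\le\Lambda\bar H(p)$ for all $p$. We use $Y_i(p)\le2Y_i(p')+2Y_i(p'')$.

Each $\partial_kp'$ is a linear functional of $\psi$. So (10), (7), (9) and Jensen's inequality give
$$\sum_{i\le R}Y_i(p')\le\Lambda_1e^{-u}\|p'\|^2,\qquad\|\Lambda_1\|_q\le CR .$$
By (15), $e^{-u}\|p'\|^2\le CQ_u(p)$.

On $\mathcal B$, normalize by the form $H'=\mathbb EY+\bar S_u/U$. The normalized $Y$ has mean at most $I$. By (10), (14) and $\bar S_{u+h}\le\bar S_u$, its $L^q$ norm is at most $UR\ell^{-20}$. Thus (D) gives
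$$\sum_{i\le R}Y_i(p'')\le\Lambda_2H'(p''),\qquad\|\Lambda_2\|_q\le3R.$$
Finally, $H'(p'')\le2H'(p)+2H'(p')$, and $H'(p')\le2\bar S_u(p')\le Ce^{-u}\|p'\|^2\le CQ_u(p)$. □

The term $\bar S_u/U$ need not be dominated by $Q_u$. To compensate, we give some points a head start. Let $h=0$ with probability $1/2$, and otherwise let $h$ be uniform on $[0,U]$. Put $\eta=\|\bar S_U\|\le n^Ce^{-U}$ and
$$H_u=\mathbb EZ_{u+h}+\eta I=\tfrac12Q_u+\frac{\bar S_u-\bar S_{u+U}}{2U}+\eta I .$$
For this $h$ we have, using (11),
$$\bar H\le5H_u,\qquad\int_0^UH_u\,du\ge\tfrac12S_1\ge cI.\tag{16}$$
Call $\xi=(e^h,\theta_{e^h})$ a *start*. The next lemma expresses the error made in reaching the starts as a sum of two Gaussian vectors.

**Lemma 7.** *Let $\xi_1,\dots,\xi_{m'}$ be independent starts, with $2R\le m'\le n^d$. Let $\Sigma\ge C_0m'I$ be a fixed matrix, where $C_0=C_0(d)$. On an extended probability space there are vectors $\gamma_+,\gamma_-$, each of law $N(0,\Sigma)$, such that $\sum_iM(\xi_i)-\gamma_+-\gamma_-$ is negligible.*

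*Proof.* We first represent $\sum M(\xi_i)$, up to a negligible vector, by a martingale whose bracket is at most $Cm'I$.

Let $\rho$ be the density of $\theta_1$. Consider the stationary diffusion $d\vartheta=\nabla\log\rho(\vartheta)\,d\tau+\sqrt2\,dW$, with semigroup $P_\tau$. By (A) it has spectral gap at least $c$. Since $\rho$ is log-concave, we have [BGL]
$$|\nabla P_\tau F|^2\le P_\tau|\nabla F|^2,\qquad P_\tau F^2-(P_\tau F)^2\le2\tau P_\tau|\nabla F|^2 .\tag{17}$$
For $F=M(1,\cdot)$, Itô's formula gives
$$F(\vartheta_U)=P_UF(\vartheta_0)+\sqrt2\int_0^U\nabla P_{U-\tau}F(\vartheta_\tau)\,dW_\tau.\tag{18}$$
The first term on the right has second moment at most $De^{-2cU}$.

Fix $\tau\le U$, and put
$$Y=(\nabla P_\tau F)(\nabla P_\tau F)^T(\vartheta_0),\qquad s=\lceil R(e^{-2c\tau}+\ell^{-10})\rceil .$$
The spectral gap and (10) give $\mathbb EY\le e^{-2c\tau}I$. We claim that
$$\Big\|\sum_{i\le s}Y_i\Big\|_q\le Cs.\tag{19}$$
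Draw $X$ from $\mu_{1,\vartheta_\tau}$, evaluate $V_1$ at $\vartheta_\tau$, and let $\mathbb E'$ denote conditioning on $\vartheta_0$. By (17) and (10),
$$Y(p)\le2\,\mathbb E'|\nabla p'(X)|^2+2\,\mathbb E'V_1(p'').$$
By (14) and (D), the second term contributes at most $Cs$ to (19). For the first term, it suffices to bound a sum of $s$ independent copies of
$$\mathbb E'\,\psi(X)\otimes\psi(X)=v\otimes v+\Omega,\qquad v=\mathbb E'\psi(X),$$
where $\Omega$ is the conditional covariance. By (17), (10) and (8),
$$\|\Omega\|\le C(1+\tau)\,\mathbb E'\chi(X),\qquad\|\nabla v\|^2\le C\,\mathbb E'\chi(X).$$
Also $\mathbb E\Omega\le CI$, so (D) bounds the sum of the $\Omega_i$ by $Cs$. The spectral gap gives $\mathbb E|v|^2\le1+CRe^{-2c\tau}$. The $L^r$ Poincaré inequality for $\rho$, applied to $|v|$, then gives $\||v|^2\|_{2q}\le Cs$. By Jensen's inequality, $v$ satisfies the hypothesis of (E), so the sum of the $v_i\otimes v_i$ is also bounded by $Cs$. This proves (19).

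Lemma 1 now gives $\|\sum_{i\le m'}Y_i\|_q\le m'e^{-2c\tau}+C\sqrt{m's}$. The integral of this bound over $\tau\in[0,U]$ is at most $Cm'$. Hence the sum of $m'$ independent copies of the martingale in (18) has bracket at most $Cm'I$ with probability at least $1-e^{-q}$.

Continue the $i$th copy by stochastic localization, from $t=1$ and $\theta_1=\vartheta_U$ until $t=e^{h_i}$. This adds at most $\int_0^U\sum_iZ_u^{(i)}\,du$ to the bracket. Lemma 6 with $h=0$ gives
$$\sum_iZ^{(i)}_u\le Cm'(1+\varepsilon_u)(Q_u+\bar S_u/U),\qquad\varepsilon_u\ge0,\quad\mathbb E\varepsilon_u\le e^{-q}.$$
We have $Q_u\le\bar S_u\le I$ and $\int_0^U(Q_u+\bar S_u/U)\,du\le2I$. So the total bracket has norm less than $C_0m'$ with probability at least $1-CUe^{-q}$.

Stop the martingale when the norm of its bracket reaches $C_0m'$. Let $\mathcal M$ be its final value and $\langle\mathcal M\rangle$ its final bracket. With an independent standard Gaussian vector $g'\in\mathbb R^D$, put
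$$\gamma_\pm=\tfrac12\big(\mathcal M\pm(4\Sigma-\langle\mathcal M\rangle)^{1/2}g'\big).$$
This is a form of Maurey's padding argument; compare [EL]. Since $\mathbb E\exp\big(i\langle z,\mathcal M\rangle+\frac12\langle\mathcal M\rangle(z)\big)=1$, both vectors have law $N(0,\Sigma)$. Their sum is $\mathcal M$. □

Conversely, the evolution after the starts can cancel a Gaussian vector.

**Lemma 8.** *Fix $k\ge26$, and let $N=\lceil C_1R\rceil$ with $C_1=C_1(d)$ large. Let $I_1,\dots,I_k$ be disjoint batches of indices, with sizes in $[N,2N]$. Put $\Sigma=\frac18k^2N\int_0^UH_u\,du$. There is a joint law of starts $\xi_i$, points $X_i$ and a vector $\gamma$ such that:*

(i) *all the starts and $\gamma$ are independent, and $\gamma\sim N(0,\Sigma)$;*

(ii) *within each batch, the $X_i$ are independent with law $\mu$;*

(iii) *$\gamma+\sum_i(\phi(X_i)-M(\xi_i))$ is negligible.*

*Proof.* We begin with linear algebra. Let $F_0,\dots,F_k$ be matrices with $D$ rows, and put $\Sigma_j=F_jF_j^T$. Suppose that $\Sigma_1,\dots,\Sigma_k$ are invertible and that
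$$k(k-1)\Sigma_j\ge\sum_{l=0}^k\Sigma_l\qquad(1\le j\le k).\tag{20}$$
Define
$$\Omega=\frac k{k-1}\Big(\sum_{j\ge1}\Sigma_j+\frac{k-2}k\Sigma_0\Big),\qquad\Omega_j=\frac k{k-2}\Big(\Sigma_j-\frac\Omega{k^2}\Big).$$
Then $\Omega_j\ge0$ and $\Sigma_0+\sum_{j\ge1}\Omega_j=\Omega$.

Take $y_j\sim N(0,\Omega_j)$ and standard Gaussian vectors $w_0,w_1',\dots,w_k'$, all independent. Put $y_0=F_0w_0$, and for $j\ge1$ set
$$z_j=y_j-\frac1k\sum_{l=0}^ky_l,\qquad w_j=F_j^T\Sigma_j^{-1}z_j+(I-F_j^T\Sigma_j^{-1}F_j)w_j' .$$
The covariance of $z_j$ is $(1-2/k)\Omega_j+\Omega/k^2=\Sigma_j$. Thus every $w_j$ is standard Gaussian, and $\sum_{j=0}^kF_jw_j=0$.

The covariance $\mathbf C_*$ of $(w_0,\dots,w_k)$ depends continuously on the $F_j$. Choose a continuous cutoff $\omega\in[0,1]$ that vanishes when (20) fails, and equals 1 when (20) holds with its right side doubled. Then $\mathbf C=\omega\mathbf C_*+(1-\omega)I$ is continuous and has identity diagonal blocks.

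Now let $0\le u\le U$ and $t_i=e^{u+h_i}$. Take $F_0=(k^2NH_u/8)^{1/2}$. For $j\ge1$, let $F_j$ consist of the blocks $\sqrt{t_i}\,J(t_i,\theta_i)$, $i\in I_j$, and one auxiliary block $\sqrt{|I_j|\eta}\,I$. From independent starts, solve
$$d\theta_i=t_i\,a(t_i,\theta_i)\,du+\sqrt{t_i}\,dW_i,\qquad d(\mathbf W_0,\dots,\mathbf W_k)=\mathbf C^{1/2}dB .$$
Here $B$ is a standard Brownian motion, and for $j\ge1$ the vector $\mathbf W_j$ consists of the $W_i$, $i\in I_j$, and $D$ auxiliary coordinates. The coefficients are bounded and continuous, so a weak solution exists.

By Lévy's theorem, each $\mathbf W_j$ is a standard Brownian motion independent of all the starts. Hence $\gamma=\int_0^UF_0\,d\mathbf W_0$ satisfies (i). The equation for each $\theta_i$ has Lipschitz coefficients, so within a batch the $\theta_i$ are independent localization processes. Drawing each $X_i$ independently from its final measure $\mu_{t_i,\theta_i}$ gives (ii).

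By Lemma 6 and (16), at each time $u$ we have, with probability at least $1-ke^{-q}$,
$$\tfrac12NH_u\le\Sigma_j\le3NH_u\qquad(1\le j\le k).$$
On this event $\omega=1$, because $3k+k^2/8\le k(k-1)/4$. By (4) and (10), $\|F_j\|_{HS}\le n^C$. Therefore
$$\mathbb E\Big|\sum_{j=0}^k\int_0^UF_j\,d\mathbf W_j\Big|^2=\int_0^U\mathbb E\Big[(1-\omega)\sum_j\|F_j\|_{HS}^2\Big]du\le n^Ce^{-q}.$$
The vector on the left differs from the one in (iii) only by the auxiliary terms and by the vectors $\phi(X_i)-M(t_i,\theta_i)$ at time $U$. All of these have second moment at most $n^C\eta$. □

*Proof of the Theorem.* Take $N$ as in Lemma 8. By (16), we may fix $k=k(d)\ge26$ so large that $\Sigma\ge4kNC_0I$. It suffices to treat $4kN\le m\le8kN$, since every larger integer is a sum of such numbers. Divide the indices into two halves, each half into two groups, and each group into $k$ batches with sizes in $[N,2N]$.

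Apply Lemma 7 independently to the two halves. This produces all the starts, together with two Gaussian vectors for each half. Assign the two vectors of each half to the two groups of the *other* half. Each group then holds a vector of law $N(0,\Sigma)$ that is independent of its own starts. Draw its points from the conditional law in Lemma 8, given these starts and this vector.

Adding the six negligible vectors supplied by the two lemmas, we find that $\sum_{i\le m}\phi(X_i)$ is negligible. By (5), the map
$$\Phi(x_1,\dots,x_m)=\sum_{i\le m}\phi(x_i)-m\int\phi\,d\nu$$
has a negligible value at $\mathbf X=(X_1,\dots,X_m)$.

It remains to move $\mathbf X$ to a zero of $\Phi$. The polynomials of degree at most $d-1$ form a space of dimension at most $CR$, on which the $L^4$ and $L^2$ norms are equivalent by (B). If $C_1$ is large, the lower tail bound of [O] applies to a single batch. It shows that, with probability at least $1-e^{-n}$, all these polynomials $P$ satisfy $\sum_iP(X_i)^2\ge\frac12N\|P\|^2$. Applying this to partial derivatives and using (A), we get
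$$\sum_i|\nabla p(X_i)|^2\ge\|p\|^2\qquad(p\in\mathcal P).$$
So $d\Phi(\mathbf X)$ has a right inverse $T$ with $\|T\|\le1$. By (4), $d\Phi$ is $n^C$-Lipschitz on $K^m$.

The density of $\mu$ varies on $K$ by a factor of at most $e^{4n}$, so $\mu((1-r)K)\ge1-Crn$. Take $r=n^{-d-2}$. With probability at least $1-Cn^{-2}$, every $X_i$ is then at distance at least $cr$ from $\partial K$.

On the intersection of these events, the map $z\mapsto z-\Phi(\mathbf X+Tz)$ is a contraction of the ball $|z|\le2|\Phi(\mathbf X)|$ into itself, and $\mathbf X+Tz$ stays in $K^m$. Its fixed point gives points of $K$ satisfying (1). □

**Remark 1.** The order $n^{d-1}$ is optimal, by the usual count of parameters. For $n\ge2$, take a smooth convex body $K$ of positive curvature whose boundary lies in no algebraic hypersurface of degree at most $d$. A small smooth normal displacement $\varphi$ preserves convexity and changes $\int_Kp$ to first order by $\int_{\partial K}p\varphi$. The moment vectors of convex bodies therefore fill an open set of dimension $\binom{n+d}d$. Formulas with $m$ nodes and real weights depend on $(n+1)m$ parameters. Hence some bodies require $m\ge\binom{n+d}d/(n+1)$.

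**Remark 2.** Log-concavity cannot be dropped, even for $d=2$ and even if the points may lie anywhere in the convex hull of the support. Let $\nu$ be uniform on $\binom{n+1}2$ unit vectors $u_i$ with the $u_i\otimes u_i$ linearly independent. Testing (1) on $|x|^2$ forces every point to be one of the $u_i$, and then all the $u_i$ are needed.

**Remark 3.** For a convex body we have $\mu=\nu$, and the proof also gives a statement about random points. For large $n$ and $4kN\le m\le8kN$, one can couple $4k$ ordinary random samples from $K$, of total size $m$, with the following property. With probability at least $1-1/n$, their union lies within distance $e^{-c(\log n)^2}$, in the normalization above, of a configuration satisfying (1).

**References**

[ALPT] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, *J. Amer. Math. Soc.* 23 (2010).

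[BGL] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[BaK] K. Balasubramanian, S. Kasiviswanathan, A dimension-free bound on the Poincaré constant of isotropic log-concave measures, arXiv:2610.07728.

[Ba] N. Bansal, On a generalization of iterated and randomized rounding, *STOC* 2019.

[BK] P. Bizeul, B. Klartag, Distances between non-symmetric convex bodies: optimal bounds up to polylog factors, preprint, 2025.

[BKL] P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.

[B1] J. Bourgain, On the distribution of polynomials on high dimensional convex sets, *Lecture Notes in Math.* 1469 (1991).

[B2] J. Bourgain, Random points in isotropic convex sets, *Convex Geometric Analysis*, MSRI Publ. 34 (1998).

[BT] J. Bourgain, L. Tzafriri, On a problem of Kadison and Singer, *J. Reine Angew. Math.* 420 (1991).

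[CW] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8 (2001).

[CGT] R. Chen, A. Gittens, J. Tropp, The masked sample covariance estimator, *Inf. Inference* 1 (2012).

[D] T. Dillon, Fixed-strength spherical designs, arXiv:2502.06002.

[E] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23 (2013).

[EL] R. Eldan, J. Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, *Lecture Notes in Math.* 2116 (2014).

[GLPT] O. Guédon, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, On the interval of fluctuation of the singular values of random matrices, *J. Eur. Math. Soc.* 19 (2017).

[KLS] R. Kannan, L. Lovász, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* 13 (1995).

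[K] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, arXiv:2303.14938.

[Ku] G. Kuperberg, Numerical cubature using error-correcting codes, arXiv:math/0402047.

[M] R. McCann, A convexity principle for interacting gases, *Adv. Math.* 128 (1997).

[O] R. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, *Probab. Theory Related Fields* 166 (2016).

[SZ] P. Seymour, T. Zaslavsky, Averaging sets, *Adv. Math.* 52 (1984).

[T] V. Tchakaloff, Formules de cubatures mécaniques à coefficients non négatifs, *Bull. Sci. Math.* 81 (1957).
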